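\documentclass{article}
\usepackage{geometry}
\usepackage{mathptmx}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{natbib}
\setcitestyle{round}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nc}{N_{circ}}
\newcommand{\No}{N_{open}}

\title{A DICHOTOMY FOR THE NUMBER OF PURE NASH EQUILIBRIA IN GENERIC
ANTI-COORDINATION GAMES PLAYED ON PERIODIC REGULAR GRAPHS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of pure Nash Equilibria (NE) when one symmetric two-choice
anti-coordination game is played along every edge of a connected $d$-regular
graph that is periodic in one or more directions. The payoffs are generic,
meaning that a player with $d$ opponents is never indifferent. Let $x\ge y>0$ be
the two gains from anti-coordinating. If $d\le3$ or $x>(d-1)y$, the number of NE
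has an exponential growth constant, which is computable and is the same for the
open and the circular version of the graph. For every other degree and generic
game, suitable graphs reproduce the numbers of periodic points of any given
shift of finite type, up to an exponential factor and an error that is
exponentially smaller than this factor. There are then circular ladders of
degree $d$ with no growth constant, and doubly periodic graphs of degree $d$
whose growth constant exists but cannot be computed by any algorithm.
\end{abstract}

\bigbreak
{\emph{Keywords}: graphical game; periodic graph; circular ladder; Nash
Equilibrium; shift of finite type; computability}
\bigbreak
{Subject Classification: 91A43, 05C57, 37B51.}

\section{Introduction}\label{sec:intro}

In a graphical game [\citet{KLS}] the players sit at the vertices of a graph and
each payoff depends only on a neighbourhood. Anti-coordination games
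[\citet{Bra}], where one gains by differing from one's neighbours, are among the
simplest examples. Depending on the payoffs, their pure NE include the maximal
independent sets and the locally maximal cuts of the graph. In physics they are
the metastable states of an Ising antiferromagnet.

Earlier work on such configurations includes complexity results [\citet{GGL},
\citet{Qiu}] and estimates of their number by the methods of statistical
mechanics [\citet{DPR}, \citet{WB}]. An analytic count was carried out by
[\citet{SM}] for the ladder and the circular ladder with $2n$ players. For even
$n$ and generic payoffs they obtain about $C\varphi^n$ equilibria, where
$\varphi$ is the golden ratio. Closing the ladder changes only the factor $C$,
which equals $1$ for the circular ladder. They expect their procedure to extend
to other highly regular graphs, propose degree $4$ as the next case, and ask
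whether the count can be generalised to any degree.

We answer this question for periodic graphs, the natural class on which to
speak of a growth constant. The answer covers every degree $d$, every number of
periodic directions, and every symmetric anti-coordination game in which players
of degree $d$ are never indifferent. The graphs are connected and $d$-regular,
and $x\ge y$ denote the two gains from anti-coordinating.
\begin{itemize}
\item If $d\le3$ or $x>(d-1)y$, the growth constant exists, does not depend on
how the graph is cut off or closed up, and can be computed to any precision
(Theorem~\ref{thm:tame}).
\item If $d\ge4$ and $x<(d-1)y$, the number of NE can imitate any shift of finite
type (Theorem~\ref{thm:wild}). The growth constant may fail to exist, and with
two periodic directions it may exist and be uncomputable
(Corollaries~\ref{cor:one} and~\ref{cor:two}).
\end{itemize}
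In particular, for $y<x<3y$ a general method for finding the growth constant
exists in degree $3$, and none exists in degree $4$.

The closest results belong to symbolic dynamics. The possible entropies of
shifts of finite type were found by [\citet{Lind}] in dimension one and by
[\citet{HM}] in higher dimensions, where they need not be computable. Periodic
points are treated in [\citet{JV}]. Those constructions rely on forbidding
patterns at will. Our game has a potential, so it always has equilibria, and
those which ignore an intended constraint cannot all be excluded. They have to
be outnumbered. In the other direction, the entropy is known to be computable
when distant patterns can be glued together [\citet{HM}], and [\citet{GT}] apply
this idea to dominating sets of the square grid. Our case $x>(d-1)y$ is of this
kind and is easy. The remaining cubic case is not, since gluing already fails on
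the ladder: block $4$ of [\citet{SM}] fits next to no other block. That block
contributes at most two equilibria there, but it is the source of the
dichotomy. We show that rigid configurations of this type never raise the growth
constant in degree $3$, and can be made to dominate from degree $4$ on.

\section{Definition of the game}\label{sec:def}

Each player chooses $a$ or $b$. Against $a$ these choices earn $p$ and $r$
respectively, and against $b$ they earn $q$ and $s$. As in [\citet{SM}] we put
\[
x=r-p>0,\qquad y=q-s>0 .
\]
Exchanging $a$ and $b$ if necessary, we assume $x\ge y$ throughout. On a graph,
a player uses one choice against all neighbours and receives the average payoff
(zero if there are none). A NE is a pure profile in which no player can gain by
switching, and $N(F)$ is the number of NE on a finite graph $F$.

From now on we write $1$ for $a$ and $0$ for $b$. If $i$ neighbours play $1$ and
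$j$ play $0$, the gain in switching from $0$ to $1$ has the sign of $yj-xi$. This
quantity is the change in the potential
\begin{equation}\label{eq:pot}
\Phi=-x\,\#\{\text{edges with both ends }1\}-y\,\#\{\text{edges with both ends }0\}.
\end{equation}
The game is \emph{generic for degree $d$} if $dy/(x+y)$ is not an integer. With
$k=\lfloor dy/(x+y)\rfloor$, the unique best response of a player of degree $d$
is then:
\begin{equation}\label{eq:rule}
\text{play $1$ if at most $k$ neighbours play $1$, and play $0$ otherwise.}
\end{equation}
We have $0\le k\le(d-1)/2$, and $k=0$ exactly when $x>(d-1)y$. For $d=3$, the two
cases of [\citet{SM}] have $k=1$ and $k=0$.

A \emph{$D$-periodic graph}, $D\ge1$, is a simple graph $G$ on $V_0\times\Z^D$,
with $V_0$ finite, that is invariant under the translations of $\Z^D$. The sets
$V_0\times\{z\}$ are its \emph{cells}. \emph{Distance} will always mean the
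$\ell^\infty$ distance between cells. We require the two ends of each edge to be
at distance at most $1$, which in bounded degree can be arranged by taking larger
cells. Let $B_n=V_0\times\{1,\dots,n\}^D$. We write $\No(n)$ for the number of NE
on the subgraph induced by $B_n$, and $\Nc(n)$, $n\ge3$, for the number on the
quotient $G/n\Z^D$. We call this quotient a circular ladder if $D=1$ and a torus
if $D\ge2$. It is $d$-regular if $G$ is. The \emph{growth constant} of $G$ is
$\lim\Nc(n)^{1/n^D}$, if the limit exists.

A \emph{shift of finite type} $X$ is the set of colourings of $\Z^D$ by a finite
alphabet that avoid finitely many given finite patterns. We write $T_X(n)$ for
the number of its points that are invariant under $n\Z^D$. A real number is
\emph{computable} if an algorithm approximates it to any requested precision. It
is \emph{left-computable} if it is the limit of a computable non-decreasing
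sequence of rationals. Logarithms are in base $2$.

\section{Case when $d\le3$ or $x>(d-1)y$}\label{sec:tame}

In this section either $k=0$, or $d=3$ and $k=1$.

\begin{theorem}\label{thm:tame}
Let the game be generic for degree $d$, with $d\le3$ or $x>(d-1)y$. Let $G$ be a
connected $d$-regular $D$-periodic graph. There is a number $\lambda$ such that
\[
N(F_n)^{1/n^D}\longrightarrow\lambda
\]
for every sequence of graphs $F_n$ on the vertex sets $B_n$ in which all but
$o(n^D)$ vertices have the same neighbours as in $G$. In particular
$\No(n)^{1/n^D}$ and $\Nc(n)^{1/n^D}$ both tend to $\lambda$. An algorithm
computes $\lambda$ to any precision from $G$ and $k$. If $D=1$ and $x>(d-1)y$,
then moreover $\Nc(n)\sim\lambda^n$.
\end{theorem}

\subsection{Self-supporting patterns}

A \emph{pattern} assigns values $0$ and $1$ to a finite set of vertices, its
domain. It is \emph{self-supporting} if, within the domain, every $1$ has at
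least $d-k$ neighbours with value $0$ and every $0$ has at least $k+1$ neighbours
with value $1$. Its players then obey \eqref{eq:rule} whatever the others do. A
union of self-supporting patterns with disjoint domains is self-supporting. The
following extension principle is familiar from the theory of vertex partitions
(compare [\citet{Sti}]).

\begin{lemma}\label{lem:ext}
A self-supporting pattern extends to a NE of any finite graph in which the
vertices of its domain have the same neighbours as in $G$.
\end{lemma}
\begin{proof}
Take an extension that maximises \eqref{eq:pot}.
\end{proof}

The NE of the infinite graph $G$ form a shift of finite type $\Omega$ with
alphabet $\{0,1\}^{V_0}$. It is non-empty because $T_\Omega(n)=\Nc(n)\ge1$. Let
$h$ be its topological entropy. Let $P_n$ count the patterns on $B_n$ that obey
\eqref{eq:rule} outside the boundary cells of $B_n$. We use two standard facts
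[\citet{HM}, Theorem 3.1 and Section 2.4]. First, $n^{-D}\log P_n\to h$. Second,
$\Omega$ carries a translation invariant probability measure $\mu$ of entropy
$h$, which may be taken ergodic. In this section $\sigma$ is a random NE with law
$\mu$. Its restriction to $B_n$ has Shannon entropy at least $hn^D$.

Two patterns \emph{conflict} if they differ at a vertex where both are defined.
Let $Q_n$ be the largest size of a family of pairwise conflicting
self-supporting patterns with domains in $B_n$. We shall prove that
\begin{equation}\label{eq:goal}
\limsup_{n\to\infty}n^{-D}\log Q_n\ge h .
\end{equation}

This gives all of Theorem~\ref{thm:tame} except its last sentence. Indeed, for
fixed $m$ the graph $F_n$ contains $t=(1-o(1))(n/m)^D$ disjoint translates of
$B_m$ whose vertices all have the same neighbours as in $G$. By
Lemma~\ref{lem:ext},
\[
Q_m^{\,t}\le N(F_n)\le P_m^{\,t}\,2^{o(n^D)} .
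\]
So every limit point of $n^{-D}\log N(F_n)$ is at least $m^{-D}\log Q_m$ and at
most $m^{-D}\log P_m$, for every $m$. By \eqref{eq:goal} the limit is $h$, and
$\lambda=2^h$. To compute it, evaluate $Q_m$ and $P_m$ for $m=1,2,\dots$ until
the best lower and upper bounds found are close enough.

The \emph{depth} of a vertex is its distance from $B_n$. Call $\mu$
\emph{repairable} if the following holds for every $\delta>0$ and all large $n$:
with probability at least $1-\delta$, some self-supporting pattern whose domain
has depth at most $\delta n$ is defined and equal to $\sigma$ at all but
$\delta|B_n|$ vertices of $B_n$.

\begin{lemma}\label{lem:repair}
If $\mu$ is repairable then \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
Let $\delta<1/4$ and $n'=n+2\lfloor\delta n\rfloor$. Consider the self-supporting
patterns whose domains have depth at most $\delta n$ and miss at most
$\delta|B_n|$ vertices of $B_n$. Choose a maximal pairwise conflicting family of
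them. It has at most $Q_{n'}$ members. If $\sigma$ has a repair, that repair does
not conflict with some member, so $\sigma$ agrees with this member at all but
$2\delta|B_n|$ vertices of $B_n$. Such $\sigma$ therefore have at most
$Q_{n'}2^{\mathsf H(2\delta)|B_n|}$ restrictions to $B_n$, where $\mathsf H$ is
the binary entropy function. Conditioning on whether $\sigma$ has a repair gives
\[
hn^D\le1+\log Q_{n'}+\bigl(\mathsf H(2\delta)+\delta\bigr)|B_n| .
\]
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

Suppose that $k=0$. In any NE, the vertices of depth at most $1$ that play $1$,
together with their neighbours, form a self-supporting pattern that covers $B_n$.
So $\mu$ is repairable. If $D=1$, the same construction, with
Lemma~\ref{lem:ext} and compactness, shows that any two finite pieces of NE
placed at distance at least $5$ occur together in a NE of $G$. Thus $\Omega$ is
mixing, and $\Nc(n)$ is the trace of the $n$th power of a primitive matrix
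[\citet{LM}, Chapter 4]. The Perron--Frobenius theorem gives
$\Nc(n)\sim\lambda^n$. This proves Theorem~\ref{thm:tame} for $k=0$.

\subsection{Cubic graphs}\label{sec:cubic}

For the rest of the section $d=3$ and $k=1$. Following [\citet{SM}], call an edge
\emph{green} if its ends play differently. A profile is a NE exactly when its
green subgraph $H$ has minimum degree at least $2$. A proper $2$-colouring of any
finite subgraph of $G$ of minimum degree at least $2$ is self-supporting.

Let a finite set $K$ induce a connected subgraph with no even cycle. Its cycles
are vertex-disjoint. Otherwise two of them share an edge, so some two vertices
are joined by three internally disjoint paths, and two of these paths have equal
parity. Hence $K$ spans at most $|K|-1+|K|/3$ edges, and
\begin{equation}\label{eq:cactus}
\text{at least }|K|/3+2\text{ edges of $G$ leave }K .
\end{equation}
Only $O(n^{D-1})$ edges leave $B_n$, so $G$ has an even cycle.

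It suffices to prove \eqref{eq:goal} after merging the cells into cubes of a
fixed large side. Since $G$ is connected and periodic, we may therefore assume:
\begin{itemize}
\item[(G1)] Two vertices at distance at most $1$ are joined by a path in which
each vertex is within distance $1$ of one of the two.
\item[(G2)] Each cell contains a translate of a fixed even cycle, of length $c$.
\end{itemize}

A \emph{line} is a component of $H$ that is a two-way infinite path. We shall use
the mass transport principle [\citet{LP}, Chapter 8] in this form: if each vertex
points to at most one vertex, by a translation invariant measurable rule, then
almost surely no vertex is pointed to by infinitely many.

\begin{lemma}\label{lem:lines}
Almost surely, every vertex lies on a line or in a finite connected subgraph of
$H$ of minimum degree at least $2$.
\end{lemma}
\begin{proof}
Two things have probability zero. The first is a vertex whose removal splits its
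component of $H$ into three infinite parts. By the counting argument of
[\citet{BK}] there are $O(n^{D-1})$ such vertices in $B_n$, so their density is
zero. The second is a one-way infinite path of vertices of degree $2$ in $H$ that
is not part of a line. A maximal such path has a first vertex, and all its
vertices could point to that one.

Suppose that $v$ lies in no finite subgraph of the stated kind. Then $v$ lies on
no cycle of $H$ and on no path joining two disjoint cycles. So its green edges
lead to different components of $H-v$, and one of these is a tree. All vertices
of this tree have degree at least $2$ in $H$. Follow an infinite path in it away
from $v$. If the path meets two vertices of degree $3$, the second is of the first
excluded kind. Otherwise the path ends in vertices of degree $2$, and the
component of $v$ must be a line.
\end{proof}

Fix $\delta>0$. Let $\tau_0$ be the restriction of $\sigma$ to the union of all
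finite subgraphs of $H$ that have minimum degree at least $2$ and depth at most
$R$. It is self-supporting and avoids the lines. By Lemma~\ref{lem:lines} and
Markov's inequality we can fix $R$, independently of $n$, so that with
probability at least $1-\delta/2$ at most $\delta|B_n|/2$ vertices of $B_n$ lie
neither on a line nor in the domain of $\tau_0$. So $\mu$ is repairable provided
that, for large $n$, the following has probability at least $1-\delta/2$:
\begin{itemize}
\item[(L)] Some self-supporting pattern is defined and equal to $\sigma$ at all
but $\delta|B_n|/2$ of the line vertices in $B_n$. Its domain has depth at most
$\delta n$, and consists of line vertices and vertices of depth greater than $R$.
\end{itemize}

\subsection{Ladders}

Let $D=1$. Each end of a line tends to $-\infty$ or to $+\infty$. If both ends
went the same way, the line would have an extreme cell, and all its vertices could
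point to one vertex of that cell. So almost surely every line runs from $-\infty$
to $+\infty$. It then meets every cell, and there are finitely many lines.

Let $\pi=\pi_\sigma$ be the permutation that moves each line vertex one step
along its line towards the end at $+\infty$ and fixes all other vertices. A
\emph{rerouting} is a permutation that differs from $\pi$ at finitely many
vertices, possibly none, and sends each vertex to itself or to a neighbour in
$G$. By ergodicity, the event that some rerouting has a fixed point has
probability $1$ or $0$.

\paragraph{Some rerouting has a fixed point.}
Fix a cell $t$. The \emph{left part} of a line is the part up to its last vertex
in cell $t$. We claim that almost surely the left parts can be \emph{closed}.
This means adding finitely many vertices to the right of $t$, attached to the left
parts only at their last vertices, so as to obtain a subgraph of $G$ of minimum
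degree at least $2$ with a proper colouring that agrees with $\sigma$ on the left
parts.

For some interval of cells there is, with positive probability, a rerouting that
differs from $\pi$ only in this interval and has a fixed point in it. By the
ergodic theorem this happens in infinitely many disjoint intervals to the right.
Reroutings in disjoint intervals can be performed together. We thus find an
interval $J$, at distance at least $2$ to the right of all left parts, and a
rerouting that differs from $\pi$ only in $J$ and has more than $18|V_0|$ fixed
points there. Under it the left parts continue as disjoint paths to $+\infty$.
Call these paths \emph{open}, let $H'$ be their union, and colour them properly
starting from the colours of $\sigma$ on the left parts.

Consider the components of the subgraph induced by the vertices of $J$ outside
$H'$. Suppose that each had no even cycle and at most two edges to $H'$. By
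\eqref{eq:cactus}, a component $K$ would send at least $|K|/3$ edges out of $J$.
At most $6|V_0|$ edges leave $J$, so the components would have at most $18|V_0|$
vertices in total, which is false. Hence one of the following steps is possible.
\begin{itemize}
\item A component contains an even cycle. Open paths meet every cell, so by (G1)
a path within distance $1$ of $J$ joins the cycle to a vertex $v$ of an open
path, with its interior outside the cycle and $H'$. Add this path and the cycle,
extend the colouring, and delete the open path beyond $v$.
\item A component has three edges to $H'$. One of the two proper colourings of a
spanning tree of the component makes two of these edges green. This gives a
properly coloured path through the component between two distinct vertices of
open paths. Add it. If its ends lie on different open paths, delete both paths
beyond these ends. If they lie on the same one, delete it beyond the later end.
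\end{itemize}
After either step $H'$ is properly coloured, has minimum degree at least $2$, and
has fewer open paths. The deleted part leaves an unused vertex in every cell far
to the right. So we can repeat with a new interval $J$ far enough to the right
that only open paths come near it, until none remains. This proves the claim.

Close the lines in this way to the right of cell $n+R$, and symmetrically to the
left of cell $1-R$. Keep each line from its first vertex in cell $1-R$ to its last
vertex in cell $n+R$, and add the two closures. The result is a self-supporting
pattern that agrees with $\sigma$ at every line vertex of $B_n$. The least
distance by which such a closed structure must extend beyond cell $n+R$ is almost
surely finite, and its law does not depend on $n$. The same holds on the left. So
(L) holds with probability tending to $1$, and Lemma~\ref{lem:repair} gives
\eqref{eq:goal}.

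\paragraph{No rerouting has a fixed point.}
Here we bound $h$ directly. Every vertex $u$ is on a line. Let $\iota(u)$ be its
neighbour other than $\pi(u)$ and $\pi^{-1}(u)$. Then $\iota$ is an involution,
and $g=\pi^{-1}\iota$ is a permutation without fixed points. Draw an arc
$u\to u'$ whenever $u'\ne u$ and $\pi(u')$ is $u$ or a neighbour of $u$. The arcs
from $u$ go to
\[
\pi^{-1}(u),\qquad\pi^{-2}(u),\qquad g(u).
\]
A directed cycle gives a rerouting, by sending $u$ to $\pi(u')$ for each of its
arcs $u\to u'$. An arc of the first kind would produce a fixed point. So no such
arc lies on a directed cycle, or on a closed directed walk. The same is true of
arcs of the second kind, since each can be replaced by two of the first kind. If
$\pi'$ is a rerouting, the non-trivial cycles of $\pi^{-1}\pi'$ are directed
cycles, and hence they are finite cycles of $g$.

The vertices $u$ and $v=\iota(u)$ cannot both lie on finite cycles of $g$, since
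we would then have the closed walk
\[
u\to\pi^{-1}(u)=g(v)\to\dots\to v\to\pi^{-1}(v)=g(u)\to\dots\to u .
\]
So a finite cycle $(u_1,\dots,u_m)$ of $g$ gives an even cycle
$u_1,\iota(u_1),\dots,u_m,\iota(u_m)$ of $G$, and different cycles of $g$ give
disjoint even cycles. Let $\nu_n$ be the largest number of disjoint even cycles
in $B_n$. It follows that at most $2^{\nu_{n+2}}$ reroutings agree with $\pi$
outside $B_n$.

Discard a null set, and sort the equilibria $\sigma$ by the restrictions of
$\sigma$ and $\pi_\sigma$ to the cells $0,1,n,n+1$. The number of classes is
bounded independently of $n$. If $\sigma'$ is in the class of $\sigma$, the map
equal to $\pi_{\sigma'}$ on $B_n$ and to $\pi_\sigma$ elsewhere is a rerouting of
$\pi_\sigma$. It determines $\sigma'$ on $B_n$, because the values alternate along
each line until it leaves $B_n$. So the restriction to $B_n$ takes
$O(2^{\nu_{n+2}})$ values, and $hn\le\nu_{n+2}+O(1)$. Disjoint even cycles can be
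properly coloured independently, so $Q_n\ge2^{\nu_n}$. This gives
\eqref{eq:goal}.

\subsection{Tori}

Let $D\ge2$. We prove (L) for every $\sigma$, by leading most lines into short
even cycles just outside $B_n$. Put $\eta=\delta/10$ and
\[
K=\lceil c/\eta\rceil,\qquad\ell=6K+3,\qquad
w=4\ell+\lceil(2\ell+1)^D|V_0|/\eta\rceil .
\]

\paragraph{Choosing where to cut.}
A \emph{$j$-piece} is a maximal subpath of a line whose vertices have depth at
most $j$. Its \emph{weight} is the number of its vertices in $B_n$. Let
$j_i=R+iw$. In each $j_{i+1}$-piece of positive weight, select one heaviest
$j_i$-piece. If the $j_i$-piece through a vertex $v\in B_n$ is not selected, the
$j_{i+1}$-piece through $v$ is at least twice as heavy. For each $v$ this happens
for at most $\log|B_n|$ values of $i$. Hence for some $i\le\eta^{-1}\log|B_n|$ the
unselected $j_i$-pieces have total weight at most $\eta|B_n|$. Fix $j=j_i$, and
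note that $j+w=O(\log n)$.

Removing a selected piece from its $(j+w)$-piece leaves two paths, its
\emph{tails}. Each tail starts at depth $j+1$ and ends at depth $j+w$. The tails
and the selected pieces are all pairwise disjoint. Let $S$ be the set of first
vertices of tails. Let $G'$ be the subgraph of $G$ induced by the tails and all
vertices with depth in $[j+1,j+w]$. It avoids the selected pieces.

For each cell $z\in\ell\Z^D$ with depth in $[j+\ell,j+w-\ell]$, call the even
cycle given by (G2) a \emph{target}. Its \emph{zone} is the set of vertices within
distance $3K+1$ of $z$. The zones are disjoint, lie in $G'$ and avoid $S$.
Contract each target of $G'$ to a single vertex. Call a subset of $S$
\emph{linkable} if its vertices can be joined to distinct targets by disjoint
paths in the contracted graph. The linkable sets are the independent sets of a
matroid [\citet{Per}]. By Menger's theorem, the rank of $S'\subseteq S$ is the
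least size of a set $Y$ of vertices of the contracted graph that meets every path
from $S'$ to a target.

\paragraph{A bound on the rank.}
We claim that every such $Y$ satisfies
\begin{equation}\label{eq:rank}
|S'|\le(1+2\eta)|Y| .
\end{equation}
Let $Y_0$ consist of the members of $Y$ that are not targets. A target in $Y$ is
\emph{crowded} if its zone contains at least $K$ vertices of $Y_0$. There are at
most $|Y_0|/K$ of these. So at most $(1+c/K)|Y_0|\le(1+\eta)|Y|$ tails meet $Y_0$
or a crowded target.

Let $P$ be any other tail that starts in $S'$. Consider an uncrowded target in
$Y$, in cell $z$. For some $i\in\{1,\dots,K\}$, the band of vertices whose distance
from $z$ lies in $[3i-1,3i+1]$ avoids $Y$. Since $D\ge2$, any two cells at distance
exactly $3i$ from $z$ are joined by unit steps through such cells. By (G1), any
two vertices at distance $3i$ from $z$ are therefore connected inside the band.
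Each excursion of $P$ to distance less than $3i$ can thus be replaced by a path in
the band. It follows that every vertex of $P$ outside the zones of the targets in
$Y$ can be reached from $S'$ without meeting $Y$.

Let $v$ be a vertex of $P$ with depth in $[j+2\ell,j+w-2\ell]$. It lies in the
zone of some target. By (G1) it is joined to that target by a path of $G'$ within
distance $\ell$ of $v$. Either the target belongs to $Y$, or $v$ can be reached
from $S'$ without meeting $Y$, and then this path must meet $Y$. In both cases a
member of $Y$ is within distance $\ell$ of $v$. The tail $P$ has at least
$w-4\ell$ such vertices $v$, and each member of $Y$ is within distance $\ell$ of
$(2\ell+1)^D|V_0|$ vertices. By the choice of $w$ there are at most $\eta|Y|$ such
tails $P$. This proves \eqref{eq:rank}.

\paragraph{Closing the lines.}
Give each vertex of $S$ the weight of its selected piece. The total is at most
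$2|B_n|$. Build a linkable set greedily, in order of decreasing weight. By
\eqref{eq:rank} it omits at most $2\eta t$ of the first $t$ vertices, for every
$t$. Summing by parts, the omitted weight is at most $4\eta|B_n|$.

Keep the selected pieces for which both first vertices of the tails belong to the
linkable set. Such a piece, with its two linking paths and their targets, forms
two disjoint even cycles joined by a path. This graph is bipartite and has minimum
degree $2$, and $\sigma$ on the piece extends to a proper colouring of it. These
graphs are disjoint, and together they omit at most $5\eta|B_n|=\delta|B_n|/2$
line vertices of $B_n$ from the kept pieces. This proves (L) for large $n$, and
completes the proof of Theorem~\ref{thm:tame}.

\section{Case when $d\ge4$ and $x<(d-1)y$}\label{sec:wild}

In this section $1\le k\le(d-1)/2$ and $d-k\ge3$. Put $\kappa=2$ if $d=2k+1$ and
$\kappa=1$ otherwise. When $\kappa=2$, rule \eqref{eq:rule} is unchanged by
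\emph{complementing}, that is, by exchanging $0$ and $1$ everywhere.

\begin{theorem}\label{thm:wild}
Let the game be generic for degree $d$, with $d\ge4$ and $y\le x<(d-1)y$. For
every $D\ge1$ and every shift of finite type $X$ on $\Z^D$, there are a connected
$d$-regular $D$-periodic graph and a positive integer $M$ such that
\begin{equation}\label{eq:main}
0\le\Nc(n)-\kappa\,M^{n^D}\,T_X(n)\le(M/2)^{n^D}\qquad\text{for all }n\ge3 .
\end{equation}
\end{theorem}

The graph will contain a rigid frame, which is either active everywhere or
nowhere. An active frame imposes the rules of $X$. An amplifier in each cell makes
the equilibria with an active frame outnumber the others.

\subsection{Building blocks}

A \emph{gadget} is a finite graph whose degrees are $d$ or $d-1$. The vertices of
degree $d-1$ are its \emph{ports}, and each port will receive one more edge. Given
the values at the other ends of these edges, a \emph{state} is an assignment in
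which every vertex of the gadget obeys \eqref{eq:rule}. A \emph{bit} is the gadget
$K_{d-1,d}$, which has $d$ ports. A \emph{switch} is $K_{d,d}$ with one edge
removed, which has two ports.

\begin{lemma}\label{lem:bit}
Whatever the outside values, a bit has exactly two states, one with all ports $0$
and one with all ports $1$. A switch also has exactly two states, and its ports
differ in both. These states do not depend on the outside values.
\end{lemma}
\begin{proof}
In either gadget, $d-1$ vertices on one side are adjacent to the whole opposite
side and to nothing else, so they play alike. If they play $1$, each vertex
opposite sees at least $d-1>k$ ones and plays $0$. If they play $0$, each vertex
opposite sees at most $1\le k$ ones and plays $1$. In a switch, the remaining
vertex is then determined in the same way. So the only candidates are the two
proper colourings, and both are states.
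\end{proof}

Suppose Theorem~\ref{thm:wild} holds for the pair $(d,k)$. Join each vertex of the
graph to both ports of its own switch of degree $d+2$. Each old vertex now sees
exactly one extra $1$. This gives the theorem for $(d+2,k+1)$, with $M$ replaced by
$2^{|V_0|}M$. We may therefore assume from now on that
\begin{equation}\label{eq:base}
k=1\text{ and }d\ge4,\qquad\text{or}\qquad(d,k)=(5,2).
\end{equation}

Our gadgets will have some \emph{main} ports. All their other ports are
\emph{spare} ports of bits contained in them. By Lemma~\ref{lem:bit}, the set of
states does not depend on what the spare ports are joined to. We first need
gadgets whose main ports are nearly always constant, which we call \emph{pins}.

\begin{lemma}\label{lem:pins}
Let $\zeta\in\{0,1\}^m$ and $\delta>0$. There are a gadget with $m$ main ports and
a non-empty set $\mathcal S$ of assignments, each showing $\zeta$ on the main
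ports, such that the following holds for all outside values. Every member of
$\mathcal S$ is a state. Apart from these, and from their complements if
$(d,k)=(5,2)$, there are at most $\delta|\mathcal S|$ states.
\end{lemma}
\begin{proof}
For $k=1$ it is enough to treat $m=1$ and take disjoint unions.

Let $k=1$ and $d\ge5$. Join a vertex to both ports of two switches and to one port
each of $d-5$ bits. It is a port which always plays $0$. A vertex joined to the
main ports of $d-1$ such gadgets is a port which always plays $1$.

The case $(d,k)=(4,1)$ requires a calculation, given in
Appendix~\ref{app:pins}.

Let $(d,k)=(5,2)$. We join two bits, with values $\xi$ and $\xi'$, by the following
\emph{chain}. Take pairs of adjacent vertices $C_1,\dots,C_\ell$ and add all four
edges between consecutive pairs. Join each vertex of $C_1$ to one port of each
bit. Join each vertex of $C_\ell$ to both ports of its own switch. Let $c_i$ be the
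number of ones in $C_i$, and put $c_0=\xi+\xi'$ and $c_{\ell+1}=1$. For
$1\le i\le\ell$, rule \eqref{eq:rule} says that
\[
c_i=2,\ 1,\ 0\qquad\text{according as}\qquad c_{i-1}+c_{i+1}\le1,\ =2,\ \ge3 .
\]
A pair with $c_i=1$ can be filled in two ways. If $\xi\ne\xi'$, the number $A$ of
states of the chain is at least $2^\ell$, since all $c_i$ may equal $1$.

Suppose that $\xi=\xi'$. Two consecutive terms equal to $1$ would force all earlier
terms to equal $1$, whereas $c_0\ne1$. Two such terms at distance two would force
the term between them to equal $1$. So the terms equal to $1$ are at least three
apart. By the displayed rule the other terms alternate between $0$ and $2$, so the
sequence is determined by $c_0$ and the positions of its ones. The total weight
$w_\ell$ of the subsets of $\{1,\dots,\ell\}$ with gaps at least three, counting a
factor $2$ per element, satisfies $w_\ell=w_{\ell-1}+2w_{\ell-3}$. Since
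$1.7^3>1.7^2+2$, the chain has $O(1.7^\ell)$ states.

Now place $2m$ bits in a row and join consecutive ones by chains. Each bit has at
least one port left. Let $\mathcal S$ consist of the $A^{2m-1}$ states in which the
bits read $0101\dots01$, and choose main ports that show $\zeta$. The states that
read $1010\dots10$ are the complements of these. The number of remaining states is
$O(0.85^\ell)|\mathcal S|$ for fixed $m$. Take $\ell$ large.
\end{proof}

\subsection{The amplifier}

Call a word $t\in\{0,1\}^m$ \emph{bad} if $t\ne(1,\dots,1)$ and, in the case
$(d,k)=(5,2)$, also $t\ne(0,\dots,0)$. For a gadget with $m$ main ports, let $Z(t)$
be the number of states when the outside neighbours of these ports show $t$. Let
$Z^*$ be the number of states with $t=(1,\dots,1)$ in which all main ports play
$0$.

\begin{lemma}\label{lem:amp}
For all $m\ge1$ and $\varepsilon>0$ there is a gadget with $m$ main ports such that
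$Z^*>0$ and $Z(t)\le\varepsilon Z^*$ for every bad $t$.
\end{lemma}
\begin{proof}
Suppose first that we may use neighbours with constant values. Take a vertex with
at most three ordinary neighbours, and let $\theta\in\{0,1\}$. Give it $k-\theta$
neighbours with constant value $1$, and complete its degree with constants $0$. This
is possible because $d-k\ge3$. The vertex plays $1$ exactly when at most $\theta$ of
its ordinary neighbours do. We say that it has \emph{threshold} $\theta$.

We build graphs with one outside edge, at a \emph{root}, which have the following
property for some $\rho$. For either outside value there is exactly one state with
root $1$. There are $\rho$ states with root $0$ if the outside value is $1$, and none
if it is $0$.

Start with a triangle whose root has threshold $1$ and whose other two vertices
have threshold $0$. If the root plays $1$, the others play $0$, and this is always a
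state. If the root plays $0$, exactly one of the others plays $1$, and this is a
state only for outside value $1$. So $\rho=2$.

Given such a graph, join the roots of two copies to a vertex $v$ of threshold $0$,
and join $v$ to a new root of threshold $1$. If $v=0$, both copies are in their
unique state with root $1$ and the new root plays $1$, which is always a state. If
$v=1$, the two old roots and the new root must all play $0$. This requires outside
value $1$ and then gives $\rho^2$ states. So $\rho$ can be made arbitrarily large.

Take $m$ copies of this graph, with $L$ vertices in total, and use their roots as
main ports. With true constants we would have $Z^*=\rho^m$, and
$Z(t)\le(\rho+1)^{m-1}$ for $t\ne(1,\dots,1)$. Now supply all the constants by one
gadget from Lemma~\ref{lem:pins}. When this gadget is in the complement of a member
of $\mathcal S$, the count is by symmetry that of true constants with $t$
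complemented. Hence
\[
Z^*\ge|\mathcal S|\rho^m,\qquad
Z(t)\le|\mathcal S|\bigl(2(\rho+1)^{m-1}+\delta2^L\bigr)\quad\text{for bad }t .
\]
Choose $\rho$ large and then $\delta$ small.
\end{proof}

\subsection{Joining the blocks}\label{sec:join}

We now prove Theorem~\ref{thm:wild} in the cases \eqref{eq:base}.

\paragraph{The frame.}
Arrange $m=(k+1)(d-k)$ vertices in $k+1$ rows and $d-k$ columns. In a
\emph{$1$-block} each column is a clique, and each vertex has $d-k$ free edges. In
a \emph{$0$-block} each row is a clique, and each vertex has $k+1$ free edges. An
$i$-block is \emph{active} if all its vertices play $i$. By \eqref{eq:rule}, the
vertices of an active $i$-block play best responses if and only if all their
neighbours outside the block play $1-i$.

A \emph{link} joins the corresponding vertices of a $1$-block and a $0$-block by a
perfect matching. Two linked blocks form a connected graph, and in a NE one of them
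is active if and only if the other is. A $1$-block has room for $d-k\ge3$ links,
and a $0$-block for $k+1\ge2$.

Place in each cell a long path of linked blocks. Each $1$-block on it has room for
another link. For each coordinate vector $e_i$, link a new $0$-block of cell $z$ to
a $1$-block of cell $z$ and to a $1$-block of cell $z+e_i$. This uses $2D$ of the
$1$-blocks in each cell. Reserve one more, the \emph{key}. Link new $0$-blocks to
some of the others. The resulting frame is connected, so in any NE of the quotient
either all its blocks are active or none is.

Call a free edge of a $(1-i)$-block an \emph{$i$-check}. When the frame is active,
it forces its other end to play $i$. By taking the path long enough, we have any
required number of checks of both kinds in each cell.

\paragraph{The rules of $X$.}
After the usual recoding, which preserves $T_X$, these rules involve only pairs of
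sites $z$ and $z+e_i$. Encode each symbol by Boolean variables, express the rules at
a site by a circuit, and add a variable for each gate. This gives a periodic system
of clauses, each with at most three literals, which has exactly $T_X(n)$ solutions
modulo $n\Z^D$. We impose it as follows, assuming that the frame is active.

A bit with one port joined to an $i$-check serves as a constant $i$. We use two kinds
of test vertices.
\begin{itemize}
\item Join a new vertex to a $1$-check, to ports of two bits $\xi,\xi'$, to $k-1$
constants $1$ and to $d-k-2$ constants $0$. It is forced to play $1$. This is its best
response exactly when $\xi+\xi'\le1$.
\item Join a new vertex to a $0$-check, to ports of three bits $\xi,\xi',\xi''$, to
$k-1$ constants $1$ and to $d-k-3$ constants $0$. It is forced to play $0$. Its
neighbour in the frame plays $1$, so this is its best response exactly when
$\xi+\xi'+\xi''\ge1$. Shorter sums are obtained by using constants $0$.
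\end{itemize}
Represent a variable by bits $\xi_1,\bar\xi_1,\dots,\xi_\ell,\bar\xi_\ell$, with tests
$\xi_i+\bar\xi_i\le1$ and $\bar\xi_i+\xi_{i+1}\ge1$, the indices taken cyclically.
Summing shows that all these are equalities. So the $\xi_i$ are equal, and the
$\bar\xi_i$ are their negation. Each of these bits has a port left, so for large
$\ell$ we can impose every clause by a test of the second kind.

\paragraph{Completing the graph.}
Keep one free edge at each vertex of the key, and join every other unused check to a
new bit. Let $U$ be the number of vertices per cell so far, plus $2d-1$. Join the
$m$ vertices of the key to the main ports of an amplifier from
Lemma~\ref{lem:amp} with $\varepsilon=2^{-U-1}$.

Only spare ports of bits still lack an edge. Join them in pairs inside each cell. If
their number is odd, then $d$ is odd, because the degrees in a cell have an even sum.
In that case first add one extra bit, at least one of whose ports is then joined to
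the rest. The graph is now simple, periodic and $d$-regular. It is connected, since
every part is attached to the frame. Each cell has at most $U$ vertices outside its
amplifier.

\paragraph{The count.}
A NE with active frame consists of a solution of the clauses, one of $Z^*$ states of
each amplifier, and one of two states of each extra bit, if present. There are exactly
$M^{n^D}T_X(n)$ of these, where $M=Z^*$ or $M=2Z^*$. If $(d,k)=(5,2)$, their
complements give as many again.

In any other NE the key shows a bad word in every cell. Indeed, a key with all values
$1$ activates the frame, and for $(d,k)=(5,2)$ a key with all values $0$ activates the
frame of the complementary NE. Choosing first the values outside the amplifiers, we
see that there are at most
\[
(2^U\varepsilon Z^*)^{n^D}\le(M/2)^{n^D}
\]
such equilibria. This proves \eqref{eq:main}.

\subsection{Circular ladders and tori}

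A \emph{Perron number} is a real algebraic integer $\lambda\ge1$ that exceeds the
moduli of its other conjugates. The golden ratio is an example.

\begin{corollary}\label{cor:one}
Let the degree and the game be as in Theorem~\ref{thm:wild}. For every Perron number
$\lambda$ and positive integer $C$ there are a connected $d$-regular $1$-periodic graph
and a positive integer $M$ with $\Nc(n)\sim\kappa C(M\lambda)^n$. There is also such a
graph that has no growth constant.
\end{corollary}
\begin{proof}
By [\citet{Lind}], $\lambda$ is the spectral radius of a primitive non-negative integer
matrix. Let $X$ be the disjoint union of $C$ copies of its edge shift, so that
$T_X(n)\sim C\lambda^n$. For the last statement let $X$ consist of the two alternating
binary sequences. Then $\Nc(n)\ge M^n$ for even $n$, and $\Nc(n)\le(M/2)^n$ for odd $n$.
\end{proof}

\begin{corollary}\label{cor:two}
Let the degree and the game be as in Theorem~\ref{thm:wild}. For every left-computable
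$\lambda\in[1,2]$ there is a connected $d$-regular $2$-periodic graph whose growth
constant exists and is a positive integer multiple of $\lambda$. In particular the growth
constant can be uncomputable. Conversely, the growth constant of a $d$-regular
$2$-periodic graph is left-computable whenever it exists.
\end{corollary}
\begin{proof}
Appendix~\ref{app:shift} gives a shift of finite type with
$T_X(n)^{1/n^2}\to2^K\lambda$ for a positive integer $K$. Apply Theorem~\ref{thm:wild}.
For an uncomputable example take $\lambda=1+\sum4^{-i}$, summed over those $i\ge1$ for
which the $i$th Turing machine halts.

For the converse, at least $\Nc(n)2^{-4|V_0|n}$ equilibria of the torus of side $n$
agree on the boundary cells of $B_n$. These can be placed side by side freely, so
$\Nc(mn)\ge(\Nc(n)2^{-4|V_0|n})^{m^2}$. The growth constant is therefore the supremum of
the computable sequence $(\Nc(n)2^{-4|V_0|n})^{1/n^2}$.
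\end{proof}

\section{Discussion}\label{sec:discussion}

Sections~\ref{sec:tame} and~\ref{sec:wild} exhaust the generic games, so comparing them
gives a complete classification.

\begin{corollary}
For $d\ge2$ and a game with $x\ge y>0$ that is generic for degree $d$, the following are
equivalent.
\begin{itemize}
\item[(i)] $d\le3$ or $x>(d-1)y$.
\item[(ii)] Every connected $d$-regular $1$-periodic graph has a growth constant.
\item[(iii)] For every connected $d$-regular periodic graph, $\No(n)^{1/n^D}$ and
$\Nc(n)^{1/n^D}$ converge to the same limit.
\item[(iv)] No connected $d$-regular $2$-periodic graph has an uncomputable growth
constant.
\end{itemize}
\end{corollary}

The position of the threshold can be read off from the frame. For $(d,k)=(3,1)$ both
kinds of block have room for only two links. They can form a chain, as block $4$ does on
the ladder, but the chain cannot branch. For $k=0$ a $0$-block has room for only one
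link. In all other cases the frame can branch, and so it can carry constraints.

The independence of the payoffs that [\citet{SM}] found for the circular ladder is not a
consequence of regularity. One and the same $4$-regular graph from
Corollary~\ref{cor:two} has an uncomputable growth constant for $y<x<3y$ and a computable
one for $x>3y$. The factor in front can depend on the payoffs already in degree $3$. Let
each cell be a copy of $K_{2,2}$, with its right side matched to the left side of the
next cell. For $k=1$, a NE either colours every cell properly, or has different values on
the two vertices of every side and all matching edges green. Each type contributes $2^n$
equilibria, so the factor is $2$. For $k=0$ it is $1$, by Theorem~\ref{thm:tame}.

\section{Further study}\label{sec:further}

The graphs of Theorem~\ref{thm:wild} have large cells, and we have not tried to control
$M$. We do not know whether uncomputable growth constants occur for vertex-transitive
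graphs, or for planar graphs of degree $4$ or $5$.

The proof of Theorem~\ref{thm:tame} relies on periodicity. It would be interesting to
know whether exchanging the ends of two edges in an arbitrary cubic graph changes the
number of NE by at most a bounded factor. Payoffs with ties, such as $x=y$ in even degree,
and mixed equilibria are not covered by our results either.

\appendix
\numberwithin{equation}{section}

\section{Pins when $d=4$ and $k=1$}\label{app:pins}

We prove the remaining case of Lemma~\ref{lem:pins}, with $m=1$. We first bias a bit. We
then amplify the bias along a tree, in the spirit of [\citet{Val}].

Consider a gadget whose only main port belongs to a bit, so that its states do not depend
on the outside. Its \emph{odds} $\omega$ are the number of states with main port $1$
divided by the number with main port $0$. A single bit has $\omega=1$. Each of the
following operations starts from a new bit. One of its ports is the new main port, and
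the other three are each treated as described.

\emph{Operation A.} Join the port to a vertex of a new $K_4$, and join the other three
vertices of this $K_4$ to three new copies of the old gadget. Suppose that $j$ vertices of
the $K_4$ have outside value $1$. If $j=4$, exactly one vertex plays $1$. If $j<4$, those
$j$ vertices play $0$ and exactly $\min(2,4-j)$ of the others play $1$. So there are
$6,3,1,1,4$ states for $j=0,\dots,4$. The new odds are $f(\omega)^3$, where
\[
f(\omega)=\frac{3+3\omega+3\omega^2+4\omega^3}{6+9\omega+3\omega^2+\omega^3}.
\]

\emph{Operation B.} Join the port to a new copy of the old gadget through a $K_5$ with one
edge removed. This last gadget has one state with both ports $1$ and three with both ports
$0$. It has three more if the outside values differ, with each port opposite to its
outside neighbour. The new odds are $\bigl((7+4\omega)/(4+7\omega)\bigr)^3$.

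Clearing denominators gives
\begin{align*}
f(\omega)\le1/2&\iff7\omega^2+3\omega\le3,&&\text{true for }\omega\le1/3,\\
f(\omega)\ge1.9&\iff2.1\omega^3\ge2.7\omega^2+14.1\omega+8.4,&&\text{true for }\omega\ge3.6,\\
f(\omega)\ge2.2&\iff1.8\omega^3\ge3.6\omega^2+16.8\omega+10.2,&&\text{true for }\omega\ge6 .
\end{align*}
Apply A, A, B, A, A to a single bit. The successive odds satisfy
\[
\omega_1=(13/19)^3<1/3,\quad\omega_2\le1/8,\quad\omega_3\ge(20/13)^3>3.6,\quad
\omega_4\ge1.9^3>6,\quad\omega_5\ge2.2^3>10 .
\]

Now consider any gadget with one main port. Let $u_i$ count the assignments with main port
$i$ that are states for both outside values. Let $v_i$ count those with main port $i$ that
are states only for the outside value $1-i$. By \eqref{eq:rule} there are no other states.
Join three copies of the gadget to a new vertex, which becomes the main port. Counting the
copies whose main port plays $1$, we get
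\begin{align*}
u_1'&=(u_0+v_0)^3,&v_1'&=3u_1(u_0+v_0)^2,\\
u_0'&=(u_1+v_1)^3+3(u_1+v_1)^2u_0,&v_0'&=3(u_1+v_1)u_0^2 .
\end{align*}
With $\beta=(u_0+v_0)/u_1$ and $\gamma=(u_1+v_1)/u_0$ it follows that
\begin{equation}\label{eq:rec}
\gamma'\le3\beta^2+\beta^3,\qquad v_0'/u_0'\le3\beta^2,\qquad
\beta'\le(1+\gamma)^3-1,\qquad v_1'/u_1'\le3\gamma .
\end{equation}
If $\beta\le0.1$, then $\gamma'\le3.1\beta^2\le0.031$, and after a second step
$\beta''\le3.1\gamma'\le0.961\beta$.

The gadget with odds $\omega_5$ has $v_0=v_1=0$ and $\beta<0.1$. Iterate starting from it.
By \eqref{eq:rec}, $(u_0+v_0+v_1)/u_1\to0$ along the even steps and
$(u_1+v_1+v_0)/u_0\to0$ along the odd steps. These are the required pins for $\zeta=1$ and
$\zeta=0$.

\section{A shift with prescribed growth of periodic points}\label{app:shift}

Let $\alpha=\log\lambda\in[0,1]$ be left-computable. We construct a shift of finite type
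$X$ on $\Z^2$ with $n^{-2}\log T_X(n)\to K+\alpha$ for a positive integer $K$. The tools
are standard. Periodic points are divided into squares as in [\citet{JV}, Section 4], and
free binary digits are placed on marked sites as in [\citet{HM}].

\paragraph{A machine.}
There is a deterministic Turing machine, with several one-way infinite tapes, that outputs
one binary digit per step, such that the number $e(m)$ of ones among the first $m$ digits
satisfies
\begin{equation}\label{eq:machine}
e(m)\le\alpha m/2,\qquad e(m)/m\to\alpha/2 .
\end{equation}
Take a computable non-decreasing sequence of fractions $i/j$ that starts with $0/1$ and
tends to $\alpha$. The current fraction is stored in unary on one tape. A head sweeps along
it and back, and each sweep outputs $2j-i$ zeros followed by $i$ ones. Meanwhile the
machine writes the next fraction $i'/j'$ on a second tape and then waits at least $j'^2$
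steps. At the end of the sweep then in progress, the two tapes exchange roles. The first
part of \eqref{eq:machine} holds because the ones come last in each sweep. The second holds
because each fraction is used for a finite time, and the sweep in progress at time $m$ has
length $O(\sqrt m)$.

\paragraph{Squares.}
For $m\ge2$ label the square $\{0,\dots,m-1\}^2$ as follows. Write $+$ at $(0,0)$, $-$ on
the rest of the bottom row and $|$ on the rest of the left column. These are the
\emph{border} symbols. At any other site $(i,j)$ write $\mathsf L$, $\mathsf D$ or
$\mathsf U$ according as $j<i$, $j=i$ or $j>i$. The first layer of $X$ allows exactly the
$2\times2$ patterns that occur when one of these squares is repeated periodically.

A doubly periodic configuration that contains a border symbol is a translate of such a
repetition. To see this, note that the symbols $-$ and $+$ fill whole rows, and that $|$ and
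$+$ fill whole columns. Between two successive symbols $-$, a column reads
$\mathsf L\cdots\mathsf L\,\mathsf D\,\mathsf U\cdots\mathsf U$, where either run may be
empty. The upper right neighbour of $\mathsf D$ is $\mathsf D$ or $+$. So a border row forces
a border column, and conversely by symmetry. The borders thus cut the plane into rectangles.
The diagonal from the lower left corner of a rectangle can end only at a $+$. Hence all
rectangles are squares, necessarily of one size, and their labels are determined.

[\citet{Kari}] gives a finite set $\Theta$ of Wang tiles which tiles the plane but not
periodically, and in which a tile is determined by its upper and left neighbours. The second
layer puts such tiles on the sites without border symbols, and adjacent tiles must match.
Every doubly periodic point now has a border symbol. The number $\theta_m$ of ways to fill
one square of side $m$ satisfies $1\le\theta_m\le|\Theta|^{2m}$.

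\paragraph{Marked rows.}
The third layer runs the machine in each square, with row $j$ holding the tapes at time $j$.
The heads start in the left column, so they do not leave the square. Each site also records
the state of the machine and the symbols under all the heads. This record must be constant
along each row of the square and correct at the heads. These rules are local, and they
determine the layer uniquely. A row of the square is \emph{marked} if the output at that time
is $1$.

Finally, fix an integer $K\ge2\log|\Theta|$. Put $K$ free binary digits on each site without a
border symbol, and two more on each site of a marked row. By \eqref{eq:machine}, the number of
ways to fill a square of side $m$ is
\[
f_m=\theta_m\,2^{K(m-1)^2+2m\,e(m)}\le2^{(K+\alpha)m^2},
\]
and $m^{-2}\log f_m\to K+\alpha$. Since
\[
f_n\le T_X(n)=\sum_{m\mid n,\ m\ge2}m^2f_m^{(n/m)^2}\le n^3\,2^{(K+\alpha)n^2},
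\]
the shift $X$ has the required growth.

\begin{thebibliography}{99}

\bibitem[Bramoull\'e(2007)]{Bra}
Y.~Bramoull\'e. Anti-coordination and social interactions.
\emph{Games and Economic Behavior} 58 (2007), 30--49.

\bibitem[Burton and Keane(1989)]{BK}
R.~M. Burton and M.~Keane. Density and uniqueness in percolation.
\emph{Communications in Mathematical Physics} 121 (1989), 501--505.

\bibitem[Dall'Asta et~al.(2009)]{DPR}
L.~Dall'Asta, P.~Pin and A.~Ramezanpour. Statistical mechanics of maximal independent sets.
arXiv:0907.3309 (2009).

\bibitem[Gangloff and Talon(2019)]{GT}
S.~Gangloff and A.~Talon. Asymptotic growth rate of square grids dominating sets: a symbolic
dynamics approach. arXiv:1906.10779 (2019).

\bibitem[Goldberg et~al.(2014)]{GGL}
L.~A. Goldberg, R.~Gysel and J.~Lapinskas. Approximately counting locally-optimal structures.
arXiv:1411.6829 (2014).

\bibitem[Hochman and Meyerovitch(2010)]{HM}
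M.~Hochman and T.~Meyerovitch. A characterization of the entropies of multidimensional shifts
of finite type. \emph{Annals of Mathematics} 171 (2010), 2011--2038. Numbering as in
arXiv:math/0703206.

\bibitem[Jeandel and Vanier(2013)]{JV}
E.~Jeandel and P.~Vanier. Characterizations of periods of multidimensional shifts.
arXiv:1303.2462 (2013).

\bibitem[Kari(1992)]{Kari}
J.~Kari. The nilpotency problem of one-dimensional cellular automata.
\emph{SIAM Journal on Computing} 21 (1992), 571--586.

\bibitem[Kearns et~al.(2001)]{KLS}
M.~Kearns, M.~L. Littman and S.~Singh. Graphical models for game theory. In
\emph{Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence} (2001),
253--260.

\bibitem[Lind(1984)]{Lind}
D.~Lind. The entropies of topological Markov shifts and a related class of algebraic integers.
\emph{Ergodic Theory and Dynamical Systems} 4 (1984), 283--300.

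\bibitem[Lind and Marcus(1995)]{LM}
D.~Lind and B.~Marcus. \emph{An Introduction to Symbolic Dynamics and Coding}.
Cambridge University Press, 1995.

\bibitem[Lyons and Peres(2016)]{LP}
R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}.
Cambridge University Press, 2016.

\bibitem[Perfect(1968)]{Per}
H.~Perfect. Applications of Menger's graph theorem.
\emph{Journal of Mathematical Analysis and Applications} 22 (1968), 96--111.

\bibitem[Qiu et~al.(2023)]{Qiu}
Z.~Qiu, C.~Chen, M.~V. Marathe, S.~S. Ravi, D.~J. Rosenkrantz, R.~E. Stearns and
A.~Vullikanti. Networked anti-coordination games meet graphical dynamical systems: equilibria
and convergence. arXiv:2301.02889 (2023).

\bibitem[S\'anchez Mu\~noz and Mc~Gettrick(2021)]{SM}
V.~S\'anchez Mu\~noz and M.~Mc~Gettrick. Nash equilibria in certain two-choice multi-player
games played on the ladder graph. arXiv:2101.09103 (2021).

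\bibitem[Stiebitz(1996)]{Sti}
M.~Stiebitz. Decomposing graphs under degree constraints.
\emph{Journal of Graph Theory} 23 (1996), 321--324.

\bibitem[Valiant(1984)]{Val}
L.~G. Valiant. Short monotone formulae for the majority function.
\emph{Journal of Algorithms} 5 (1984), 363--366.

\bibitem[Waclaw and Burda(2008)]{WB}
B.~Waclaw and Z.~Burda. Counting metastable states of Ising spin glasses on arbitrary graphs.
arXiv:0801.1224 (2008).

\end{thebibliography}

\end{document}
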